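\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{code}{Coding Scheme}
\newcommand{\cK}{{\cal K}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\Esp}{E_{\rm sp}}
\newcommand{\pf}{\par\noindent{\it Proof}\quad}
\newcommand{\eop}{\hfill Q.E.D.\par\medskip}

\begin{document}
\title{The Optimal Trade-off between Rate and Type II Error Exponent in Multiple Object Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

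\begin{abstract}
In multiple object identification, a sender selects $K$ of $N$ receivers, and each receiver must decide whether it was selected. For every fixed $K$ and every discrete memoryless channel of capacity $C>0$, we determine the optimal trade-off between the rate $R=(\log\log N)/n$ and the type II error exponent $E_2$. If the type I error probability must be asymptotically at most $\epsilon<1$, a pair of positive numbers $(R,E_2)$ is achievable if and only if
\[
R+\bigl(\lceil K(1-\epsilon)\rceil+1\bigr)E_2\le C .
\]
When $R+(K+1)E_2<C$, the type I error exponent can be made as large as the sphere-packing exponent at rate $R+(K+1)E_2$. This strictly improves every triplet in the main theorem of Yamamoto and Ueda. A smaller but positive type I exponent is attained by codes that are constructed, encoded and decoded with a number of operations polynomial in $\log N$. For $\epsilon<1/K$, the same results hold when the selected receivers are ranked. The optimal type I exponent is bounded from both sides but is not determined in general.
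\end{abstract}

\section{Introduction}
Suppose that a sender picks $K$ winners out of $N$ receivers and announces the result over a discrete memoryless channel (DMC). Each receiver only wants to learn whether it has won. A type I error occurs when a winner misses its selection, and a type II error occurs when another receiver believes that it has won. For $K=1$ this is identification (ID) coding, in which the rate $R=(\log\log N)/n$ can approach the capacity $C$ \cite{ad,hv92}. Ahlswede and Dueck \cite[Theorem 2]{ad} also studied the exponents $E_1$ and $E_2$ of the two errors. For $K=1$, they showed that $R+2E_2\le C$ is necessary when $E_1>0$, and they attained a sphere-packing type I exponent at rate $R+2E_2$ by random selection.

Explicit ID codes were given by Verd\'u and Wei \cite{vw}, Kurosawa and Yoshida \cite{ky}, and Moulin and Koetter \cite{mk}; see \cite{gkss,survey} for later work. Yamamoto and Ueda \cite{yu} introduced the problem for general $K$ under the name multiple object identification (MOID). Their encoder sends a random key and the hash values of the $K$ winners with a transmission code of rate $r<C$. The resulting triplets satisfy
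\begin{equation}
R+(K+3)E_2\le r,\qquad E_2\le E_1=E(r), \label{eq:old}
\end{equation}
where $E(r)$ is the reliability function of the channel. They posed the converse as an open problem.

Burnashev and Yamamoto \cite{by} later derived a necessary condition for ID and MOID codes on the noiseless channel. Noiseless MOID codes are also related to cover-free families \cite{swz} and to approximate membership testers. For the latter, a cost of about $\log(1/\lambda)$ bits per stored element at false positive probability $\lambda$ is classical \cite{carter}, and false negatives were considered in \cite{pr}. We therefore claim no novelty for the converse on the noiseless channel with vanishing type I error. For noisy channels and $K\ge2$, we know of no earlier determination of the trade-off. The $K$-identification problem \cite{ahl} and its extensions \cite{zf} are different from MOID, since there the receiver holds the set and the sender holds a single object.

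This paper shows that, with vanishing type I error, the exact condition on positive $R$ and $E_2$ is $R+(K+1)E_2\le C$ for every DMC and every fixed $K$. Compared with \eqref{eq:old}, the coefficient $K+3$ drops to $K+1$, the constraint $E_2\le E(r)$ disappears, and $E(r)$ is replaced by the sphere-packing exponent. We also find the exact condition for every type I error level $\epsilon<1$. It changes at $\epsilon=1/K,2/K,\dots,(K-1)/K$, so the trade-off has no strong converse when $K\ge2$.

Section II treats winners without ranking. The direct theorem is proved in Section II-B, a construction of polynomial complexity is given in Section II-C, and the converse is proved in Section II-D. Section III treats ranked winners.

\section{MOID code without ranking}
\subsection{Definition of MOID codes}
Let $W$ be a DMC with finite alphabets $\cX,\cY$ and capacity $C>0$. The integer $K\ge1$ is fixed, and logarithms are binary. A $K$-MOID code of length $n$ for $N$ receivers consists of a distribution $P_\cK$ on $\cX^n$ for every $K$-subset $\cK$ of the receivers, and a set $\cD_i\subset\cY^n$ for every receiver $i$. The sender draws its input from $P_\cK$. Receiver $i$ \emph{accepts} if the output lies in $\cD_i$. The error probabilities are
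\begin{equation}
\lambda_1^{(n)}\equiv\max_\cK\max_{i\in\cK}P_\cK W^n(\cD_i^c),\qquad
\lambda_2^{(n)}\equiv\max_\cK\max_{i\notin\cK}P_\cK W^n(\cD_i).
\end{equation}

A triplet $(R,E_1,E_2)$ is \emph{achievable} if some sequence of codes satisfies
\begin{equation}
\liminf_{n\to\infty}\frac{\log\log N}{n}\ge R,\qquad
\liminf_{n\to\infty}-\frac1n\log\lambda_j^{(n)}\ge E_j\quad(j=1,2).
\end{equation}
For $0\le\epsilon<1$, a pair $(R,E_2)$ is \emph{$\epsilon$-achievable} if the same holds with the condition on $E_1$ replaced by $\limsup_n\lambda_1^{(n)}\le\epsilon$. By a diagonal argument, the set of achievable triplets and the set of $\epsilon$-achievable pairs are closed.

In the notation of \cite{ck}, the sphere-packing exponent is
\begin{equation}
\Esp(r,P)\equiv\min_{V:\,I(P,V)\le r}D(V\|W|P),\qquad \Esp(r)\equiv\sup_P\Esp(r,P).
\end{equation}
It may be infinite. For $r<C$ we have $\Esp(r,P)>0$ when $P$ achieves capacity. The sphere-packing bound \cite[Ch.~10]{ck} gives $E(r)\le\Esp(r')$ for $0<r'<r$. Since the channels $V$ form a compact set, $I$ is continuous and $D$ is lower semicontinuous,
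\begin{equation}
\liminf_{b\to\infty}\Esp(r,P_b)\ge\Esp(r,P)\quad\text{whenever }P_b\to P. \label{eq:lsc}
\end{equation}

For comparison, Theorem 1 of \cite{yu} states that
\begin{equation}
(R,E_1,E_2)=\left(\Bigl(1-\frac{K+3}{K+\ell}\Bigr)r,\;E(r),\;\min\Bigl\{\frac{r}{K+\ell},E(r)\Bigr\}\right) \label{eq:yu}
\end{equation}
is achievable for $0<r<C$ and $\ell=3,4,\dots$.

\subsection{Construction of MOID codes}
We keep the format of \cite{yu}, namely a key followed by $K$ hash values, and change the other components. The hash has a shorter key. The decoder uses a list, as in \cite{ad}. The codebook is chosen so that a wrong entry of the list rarely causes a false acceptance.

We begin with the hash. It uses two layers of Reed--Solomon codes, as in \cite{vw}, but the key symbols consumed so far serve as the next outer evaluation point. This reuse is in the spirit of randomness recycling \cite{iz}.

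Given $R,E_2>0$ and $n$, put $m=\lceil\sqrt n\rceil$, $q=2^m$ and $t=\lceil nE_2/m\rceil$. Let $s$ be the least multiple of $K+1$ with $(s-1)m\ge nR$, and put $\ell=s+t$. Then
\begin{equation}
s,t=\Theta(\sqrt n),\qquad q^s=2^{nR+o(n)},\qquad q^t=2^{nE_2+o(n)}. \label{eq:par}
\end{equation}
Let $\F={\rm GF}(q)$, and identify ${\rm GF}(q^\ell)$ with $\F^\ell$. The receivers $i$ correspond to the polynomials $p_i$ over ${\rm GF}(q^\ell)$ of degree less than $q^{s-1}$. Thus, for large $n$,
\begin{equation}
2^{nR}\le\log N=\ell mq^{s-1}\le q^s. \label{eq:N}
\end{equation}
For $z=(z_0,\dots,z_{2\ell-1})\in\F^{2\ell}$, let $\pi_z(a)\equiv\sum_c z_ca^c$. For a key $v=(a_1,\dots,a_\ell)\in\F^\ell$ and a level $j$ with $s<j\le\ell$, define
\begin{align}
u_j&\equiv(a_1,\dots,a_{j-1},0,\dots,0)\in{\rm GF}(q^\ell),\\
z_j(i)&\equiv(u_j,p_i(u_j))\in\F^{2\ell},\\
h_v(i)&\equiv\bigl(\pi_{z_j(i)}(a_j)\bigr)_{s<j\le\ell}\in\F^t.
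\end{align}

\begin{lemma}\label{lem:hash}
Let $i\ne i'$, and let $v$ be uniform on $\F^\ell$. Let $\Omega_j$ be the event $p_i(u_j)=p_{i'}(u_j)$ for $s<j\le\ell$, and let $\Omega_s$ be the sure event. Then
\begin{align}
\Pr\{\Omega_j\}&\le q^{s-j}, \label{eq:omega}\\
\Pr\{h_v(i)=h_v(i')\}&\le2(2\ell/q)^t=2^{-nE_2+o(n)}. \label{eq:coll}
\end{align}
\end{lemma}

\pf The point $u_j$ is uniform on a set of size $q^{j-1}$, and $p_i-p_{i'}$ has fewer than $q^{s-1}$ roots. This gives \eqref{eq:omega}.

Suppose that the hash values agree, and let $\tau$ be the largest index for which $\Omega_\tau$ occurs. For each $j>\tau$, the polynomial $\pi_{z_j(i)}-\pi_{z_j(i')}$ is nonzero and has $a_j$ as a root. This polynomial has degree less than $2\ell$ and is determined by $a_1,\dots,a_{j-1}$. Exposing the key symbols in order, we bound the collision probability by
\[
\sum_{\tau=s}^{\ell}q^{s-\tau}(2\ell/q)^{\ell-\tau}=q^{-t}\sum_{d=0}^t(2\ell)^d\le2(2\ell/q)^t .
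\]
Finally, $t\log(2\ell)=O(\sqrt n\log n)$. \eop

Next we choose the codebook. Fix $r>0$, a length $b$, and a type $P_b$ with type class $\cT\subset\cX^b$. For $x,x'\in\cT$, let
\begin{equation}
\cG(x)\equiv\{y\in\cY^b:I(x\wedge y)>r\},\qquad\kappa(x,x')\equiv W^b(\cG(x')|x),
\end{equation}
where $I(x\wedge y)$ is the empirical mutual information. The standard bounds on types \cite[Ch.~2]{ck} give
\begin{align}
W^b(\cG(x)^c|x)&\le(b+1)^{|\cX||\cY|}2^{-b\Esp(r,P_b)}, \label{eq:miss}\\
\frac{|\{x'\in\cT:y\in\cG(x')\}|}{|\cT|}&\le\theta\equiv(b+1)^{2|\cX||\cY|}2^{-br}\quad\text{for every }y. \label{eq:theta}
\end{align}
By \eqref{eq:theta}, every row of the matrix $\kappa$ has average at most $\theta$. Permutations of the coordinates preserve $\kappa$ and act transitively on $\cT$. Hence all columns have the same average, which is also at most $\theta$.

For a set $\cM$ of labels, a map $f:\cM\to\cT$ and subsets $\cS,\cA\subset\cM$, write
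\[
\kappa_f(\cS,\cA)\equiv\sum_{\mu\in\cS}\sum_{\mu'\in\cA}\kappa(f(\mu),f(\mu')).
\]
The next lemma uses the method of conditional expectations \cite{rag}.

\begin{lemma}\label{lem:book}
Assume $4\theta|\cM|\le1$. Let $\cP$ be a nonempty family of pairs $(\cS,\cA)$ of disjoint subsets of $\cM$. Then there is a map $f:\cM\to\cT$ such that
\begin{equation}
\kappa_f(\cS,\cA)\le3\theta|\cS||\cA|+\log|\cP|\quad\text{for all }(\cS,\cA)\in\cP. \label{eq:book}
\end{equation}
It can be found with a number of arithmetic operations polynomial in $|\cM|$, $|\cP|$ and $(|\cX||\cY|)^b$.
\end{lemma}

\pf We assign codewords to the labels one at a time. At the step for label $\mu$, call $x\in\cT$ admissible if
\[
\sum_{\mu'\text{ already assigned}}\bigl[\kappa(x,f(\mu'))+\kappa(f(\mu'),x)\bigr]\le1 .
\]
The left side has average at most $2\theta|\cM|\le1/2$ over $\cT$. So at least half of $\cT$ is admissible.

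Fix $(\cS,\cA)\in\cP$. Setting $f(\mu)=x$ determines some new terms of $\kappa_f(\cS,\cA)$. Let $d$ be their number and $\zeta$ their sum. Since $\cS$ and $\cA$ are disjoint, each new term pairs $\mu$ with an earlier label. Therefore $0\le\zeta\le1$ for admissible $x$, and the average of $\zeta$ over the admissible $x$ is at most $2\theta d$.

It follows that some admissible choice does not increase
\[
\Phi\equiv\sum_{(\cS,\cA)\in\cP}\ \prod_{\text{completed steps}}\frac{1+\zeta}{1+2\theta d}.
\]
We find such a choice by trying every $x$. Initially $\Phi=|\cP|$. Since $2^\zeta\le1+\zeta$ on $[0,1]$, at the end every pair satisfies
\[
2^{\kappa_f(\cS,\cA)}\le\prod(1+\zeta)\le|\cP|\prod(1+2\theta d)\le|\cP|\,e^{2\theta|\cS||\cA|}.
\]
As $2\log e<3$, this proves \eqref{eq:book}. \eop

Now take $b=n$ and $\cM=\F^\ell\times(\F^t)^K$. For a tuple $\bK=(i_1,\dots,i_K)$ of distinct receivers, a receiver $i$, and $1\le k\le K$, let
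\begin{align}
\cS_{\bK}&\equiv\{(v,h_v(i_1),\dots,h_v(i_K)):v\in\F^\ell\},\\
\cA_{i,k}&\equiv\{(v,\beta_1,\dots,\beta_K)\in\cM:\beta_k=h_v(i)\}.
\end{align}
Let $f$ be given by Lemma \ref{lem:book} for the family $\cP$ of all pairs $(\cS_{\bK}\setminus\cA_{i,k},\cA_{i,k})$. The hypothesis of that lemma is checked in the proof below.

\begin{code}\label{code:1}
\emph{Encoder:} List the winners in any fixed order as $\bK$. Draw $v$ uniformly and send $f(v,h_v(i_1),\dots,h_v(i_K))$.

\emph{Decoder $i$:} Say that test $(i,k)$ passes if $y\in\cG(f(\mu))$ for some $\mu\in\cA_{i,k}$. Accept if test $(i,k)$ passes for some $k$.
\end{code}

\begin{theorem}\label{thm:direct}
Let $0<r<C$ and $R,E_2>0$. The triplet $(R,E_1,E_2)$ is achievable if
\begin{equation}
R+(K+1)E_2\le r,\qquad E_1\le\Esp(r).
\end{equation}
\end{theorem}

\pf By closedness, we may assume that $R+(K+1)E_2<r$ and that $E_1<\Esp(r,P)$ for some $P$. Use Coding Scheme \ref{code:1} with types $P_n\to P$. By \eqref{eq:par},
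\[
|\cM|=q^{s+(K+1)t}=2^{n(R+(K+1)E_2)+o(n)}.
\]
Hence $4\theta|\cM|\le1$ for large $n$, as Lemma \ref{lem:book} requires. The rate is at least $R$ by \eqref{eq:N}.

The transmitted label always lies in $\cA_{i_k,k}$. So \eqref{eq:lsc} and \eqref{eq:miss} give
\begin{equation}
\Pr\{\text{test }(i_k,k)\text{ fails}\}\le2^{-nE_1+o(n)}. \label{eq:T1}
\end{equation}

Now let $i\ne i_k$. The transmitted label is uniform on $\cS_{\bK}$, which has $q^\ell$ elements. By \eqref{eq:coll}, it lies in $\cA_{i,k}$ with probability at most $2(2\ell/q)^t$. The probability that it lies outside $\cA_{i,k}$ and test $(i,k)$ nevertheless passes is at most
\begin{align*}
q^{-\ell}\kappa_f(\cS_{\bK}\setminus\cA_{i,k},\cA_{i,k})
&\le3\theta|\cM|q^{-t}+q^{-\ell}(K+2)\log N\\
&\le(K+3)q^{-t}.
\end{align*}
Here we used $|\cA_{i,k}|=|\cM|q^{-t}$, $|\cP|\le N^{K+2}$ and \eqref{eq:N}. Thus
\begin{equation}
\Pr\{\text{test }(i,k)\text{ passes}\}\le2^{-nE_2+o(n)}\quad\text{for }i\ne i_k. \label{eq:T2}
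\end{equation}
Both bounds are uniform in $\bK$, $i$ and $k$. The type I bound is \eqref{eq:T1}, and the type II bound follows from \eqref{eq:T2} by summing over $k$. \eop

\begin{remark}
Every triplet in \eqref{eq:yu} satisfies $R+(K+1)E_2\le r-2r/(K+\ell)$. Choose $r'$ strictly between the right side and $r$. Then $E(r)\le\Esp(r')$. So Theorem \ref{thm:direct}, applied with $r'$, increases both $R$ and $E_2$ without decreasing $E_1$.
\end{remark}

\begin{remark}
On a binary symmetric channel (BSC) with crossover probability in $(0,1/2)$, let $R=C-\Delta$. Then \eqref{eq:yu} gives only $E_2\le\Esp(R)=O(\Delta^2)$, whereas Theorem \ref{thm:direct} allows any $E_2<\Delta/(K+1)$. For crossover probability $0.11$, $K=2$ and $R=0.4$, the exponent $E_2$ in \eqref{eq:yu} is below $0.009$, while $E_2=0.033$ is achievable with $E_1>0$.
\end{remark}

\subsection{MOID Codes with Polynomial Complexity}
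The codebook of Coding Scheme \ref{code:1} is selected against $N^{O(1)}$ constraints, whereas the name of a receiver has only $\log N$ bits. We now apply Lemma \ref{lem:book} to short blocks, one for each level of the hash. This keeps the trade-off between $R$ and $E_2$, at the price of a smaller $E_1$.

Fix $\eta>0$ and $r$ with
\begin{equation}
R+(K+1)(E_2+\eta r)<r<C. \label{eq:eta}
\end{equation}
Take the hash of Section II-B with $E_2+\eta r$ in place of $E_2$. We use $L=s/(K+1)+t$ blocks of length $b=\lfloor n/L\rfloor$ and ignore the remaining channel uses. Each block carries a label in $\cM=\F^{K+1}$. By \eqref{eq:par}, both $L$ and $b$ are $\Theta(\sqrt n)$, and $(\log|\cM|)/b$ tends to the left side of \eqref{eq:eta}. Hence, for large $n$, we have $4\theta|\cM|\le1$ and in particular $|\cM|\le2^{br}$.

For $\bz=(z^1,\dots,z^K)\in(\F^{2\ell})^K$, $z\in\F^{2\ell}$ and $1\le k\le K$, let
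\begin{align}
\cS_{\bz}&\equiv\{(a,\pi_{z^1}(a),\dots,\pi_{z^K}(a)):a\in\F\},\\
\cA_{z,k}&\equiv\{(a,\beta_1,\dots,\beta_K)\in\cM:\beta_k=\pi_z(a)\}.
\end{align}
Let $f$ be given by Lemma \ref{lem:book} for the family $\cP$ of all pairs $(\cS_{\bz}\setminus\cA_{z,k},\cA_{z,k})$ and all pairs $(\{\mu\},\cM\setminus\{\mu\})$. This family has size $2^{O(n)}$.

\begin{code}\label{code:2}
\emph{Encoder:} List the winners as $\bK$ and draw $v$ uniformly. The first $s/(K+1)$ labels carry $a_1,\dots,a_s$. They are followed by one label for each level $j=s+1,\dots,\ell$, namely
\[
\bigl(a_j,\pi_{z_j(i_1)}(a_j),\dots,\pi_{z_j(i_K)}(a_j)\bigr).
\]
Each label $\mu$ is sent as $f(\mu)$.

\emph{Decoder $i$:} Any sequence of $L$ labels specifies, in the same format, a key $v'$ and $K$ hash values. Call the sequence consistent with $(i,k)$ if its $k$th hash value is $h_{v'}(i)$. Say that a label $\mu'$ fits a block if the output of that block lies in $\cG(f(\mu'))$. Test $(i,k)$ passes if some consistent sequence fits all but at most $\eta L$ blocks. Accept if test $(i,k)$ passes for some $k$.
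\end{code}

\begin{theorem}\label{thm:poly}
Let $R,E_2,\eta>0$ and $r$ satisfy \eqref{eq:eta}, and let $P$ be an input distribution. Coding Scheme \ref{code:2} with types $P_b\to P$ achieves $(R,E_1,E_2)$ for every $E_1\le\eta\Esp(r,P)$. The code is constructed deterministically. Construction, encoding and decoding take $(\log N)^{O(1)}$ arithmetic operations, where the exponent depends on $W$, $K$ and the chosen parameters.

In particular, every positive pair with $R+(K+1)E_2<C$ is attained in this way with some $E_1>0$.
\end{theorem}

\pf We prove \eqref{eq:T1} and \eqref{eq:T2} for the new tests.

The transmitted sequence is consistent with $(i_k,k)$, and the blocks are independent given $v$. Let $\delta_b$ be the minimum of $1$ and the right side of \eqref{eq:miss}. Then test $(i_k,k)$ fails with probability at most $2^L\delta_b^{\eta L}$. With \eqref{eq:lsc}, this gives \eqref{eq:T1}.

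For \eqref{eq:T2}, put $\gamma\equiv(2\ell+1)(2+\log|\cP|)=O(n^{3/2})$. We first note that
\begin{align}
\kappa_f(\{\mu\},\cM)&\le2+\log|\cP|\le\gamma&&\text{for all }\mu\in\cM, \label{eq:row}\\
\kappa_f(\cS_{\bz},\cA_{z,k})&\le\gamma&&\text{if }z\ne z^k. \label{eq:cross}
\end{align}
Indeed, \eqref{eq:row} follows from \eqref{eq:book} and $\kappa\le1$. In \eqref{eq:cross}, the set $\cS_{\bz}\setminus\cA_{z,k}$ contributes at most $1+\log|\cP|$ by \eqref{eq:book}, because $|\cS_{\bz}||\cA_{z,k}|=|\cM|$. The set $\cS_{\bz}\cap\cA_{z,k}$ has fewer than $2\ell$ elements, and each contributes at most $2+\log|\cP|$ by \eqref{eq:row}.

Fix $\bK$, $k$, a receiver $i\ne i_k$, and a set $J$ of at most $\eta L$ blocks. Give weight $w=|\cM|$ to the blocks in $J$ and weight $w=\gamma$ to the others. A \emph{candidate} is a sequence consistent with $(i,k)$ that fits every block outside $J$. Partial candidates, which end at some level, are defined in the same way.

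Let $u'_j$ and $z'_j=(u'_j,p_i(u'_j))$ be computed from the key of a candidate. The candidate \emph{meets} the sender at level $j$ if $z'_j=z_j(i_k)$. A meeting forces $u'_j=u_j$, and hence the event $\Omega_j$ of Lemma \ref{lem:hash} for the pair $i,i_k$.

For $s\le\tau\le j\le\ell$, let $Z_{\tau,j}$ be the indicator of $\Omega_\tau$ times the number of partial candidates through level $j$ that do not meet the sender at levels $\tau+1,\dots,j$. Here level $s$ means the end of the initial blocks. Classifying candidates by their last meeting level, with $\tau=s$ if there is none, we see that their number is at most $\sum_\tau Z_{\tau,\ell}$.

Given $v$, the outputs of the blocks are independent. By \eqref{eq:row}, the expected number of labels that fit a block is at most $\gamma$. Together with \eqref{eq:omega}, this gives
\[
{\rm E}[Z_{\tau,\tau}]\le q^{s-\tau}\prod_{\text{blocks through level }\tau}w .
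\]

For $j>\tau$, condition on the labels and outputs of all blocks before level $j$. This fixes $\Omega_\tau$, the partial candidates, their values $z'_j$, and $\bz=(z_j(i_1),\dots,z_j(i_K))$. The next transmitted label is uniform on $\cS_{\bz}$. Consider one partial candidate.
\begin{itemize}
\item If $z'_j=z_j(i_k)$, none of its extensions is counted.
\item If $z'_j\ne z_j(i_k)$ and the block is outside $J$, the expected number of its extensions is $q^{-1}\kappa_f(\cS_{\bz},\cA_{z'_j,k})\le\gamma/q$, by \eqref{eq:cross}.
\item If the block is in $J$, it has at most $|\cA_{z'_j,k}|=|\cM|/q$ extensions.
\end{itemize}
Thus ${\rm E}[Z_{\tau,j}]\le(w/q){\rm E}[Z_{\tau,j-1}]$, where $w$ is the weight of this block. Iterating, we obtain
\[
{\rm E}[Z_{\tau,\ell}]\le q^{s-\tau}q^{-(\ell-\tau)}\gamma^L|\cM|^{\eta L}\le q^{-t}\gamma^L2^{n\eta r}.
\]
Summing over $\tau$ and $J$, test $(i,k)$ passes with probability at most
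\[
(t+1)(2\gamma)^L2^{n\eta r}q^{-t}=2^{-nE_2+o(n)},
\]
since $q^t=2^{n(E_2+\eta r)+o(n)}$ and $L\log(2\gamma)=o(n)$. This is \eqref{eq:T2}.

The fields and the map $f$ can be found with $2^{O(n)}$ operations. The same bound covers the evaluation of a hash value and the enumeration of the $|\cM|^L\le2^{nr}$ label sequences. By \eqref{eq:N}, $2^{O(n)}=(\log N)^{O(1)}$. For the last assertion, take $r$ close to $C$, $\eta$ small, and a capacity-achieving $P$. \eop

\subsection{Converse Theorem}
The coefficient $K+1$ has two sources. First, the outputs at which all $K$ winners accept typically occupy a fraction of about $\lambda_2^K$ of the output space. Second, a winning set can be recognized from a sample of inputs that is smaller, by one more factor $\lambda_2$, than the sample needed to approximate its output distribution. The sampling step adapts the resolvability method of Han and Verd\'u \cite{hv93}.

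We state the argument for a substochastic kernel $U$, that is, $U(y|x)\ge0$ and $\sum_yU(y|x)\le1$.

\begin{lemma}\label{lem:conv}
Let $1\le k\le K$ and $0<\delta\le1$. There are constants $c,\lambda_0>0$, depending only on $K$, $k$ and $\delta$, with the following property. Let $U$ be a substochastic kernel from $\cX^n$ to $\cY^n$ such that $U(y|x)\le\Gamma Q(y)$ for all $x,y$, where $Q$ is a probability distribution. Let $K/N\le\lambda\le\lambda_0$. Suppose that, for every $\cK$, the measure $\nu_\cK\equiv P_\cK U$ satisfies
\begin{align}
&\nu_\cK\{y:\text{at least $k$ members of $\cK$ accept }y\}\ge\delta, \label{eq:h1}\\
&\nu_\cK(\cD_i)\le\lambda\quad\text{for all }i\notin\cK. \label{eq:h2}
\end{align}
Then
\begin{equation}
\log N\le\lceil c\,\Gamma\lambda^{k+1}\rceil\,n\log|\cX|+c. \label{eq:oneshot}
\end{equation}
\end{lemma}

\pf Put
\[
\alpha=\frac\delta4,\qquad g=\Bigl\lceil\frac4\alpha\Bigr\rceil,\qquad\lambda_0=\frac{\alpha}{8Kg^4},\qquad\omega=2^{K+1}\Bigl(\frac\lambda\alpha\Bigr)^k .
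\]

\emph{Step 1: small output sets.} Let $\rho(y)$ be the fraction of all receivers that accept $y$. By \eqref{eq:h2},
\[
\sum_y\nu_\cK(y)\rho(y)\le\lambda+K/N\le2\lambda ,
\]
so $\nu_\cK\{\rho>\lambda/\alpha\}\le2\alpha$. Let $B_\cK$ be the set of $y$ such that $\rho(y)\le\lambda/\alpha$ and at least $k$ members of $\cK$ accept $y$. By \eqref{eq:h1}, $\nu_\cK(B_\cK)\ge2\alpha$.

For a fixed $y$ and a uniformly random $\cK$, the probability that at least $k$ members accept $y$ is at most $\binom Kk\rho(y)^k$. Hence the mean of $Q(B_\cK)$ is at most $\omega/2$, and $Q(B_\cK)\le\omega$ with probability at least $1/2$. Choose $\lfloor N/K\rfloor$ disjoint $K$-sets uniformly at random, so that each of them is uniform. By averaging, there is a family ${\cal C}$ of at least $\lfloor N/K\rfloor/2$ pairwise disjoint $K$-sets with $Q(B_\cK)\le\omega$.

For $\cK\in{\cal C}$, let
\[
A_\cK\equiv\{y\in B_\cK:\nu_\cK(y)>\alpha Q(y)/\omega\}.
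\]
The rest of $B_\cK$ has $\nu_\cK$-measure at most $\alpha$. Therefore, with $\Gamma'\equiv\Gamma\omega/\alpha$,
\begin{equation}
\nu_\cK(A_\cK)\ge\alpha,\qquad U(y|x)\le\Gamma'\nu_\cK(y)\quad\text{for all $x$ and all }y\in A_\cK. \label{eq:A}
\end{equation}

\emph{Step 2: sampling.} Let $M=\lceil\lambda\Gamma'/\lambda_0\rceil$. For $\cK\in{\cal C}$, draw $X_1,\dots,X_M$ independently from $P_\cK$, and put $\hat\nu\equiv M^{-1}\sum_lU(\cdot|X_l)$. The variable $\hat\nu(A_\cK)$ lies in $[0,1]$ and has mean at least $\alpha$. So it is at least $\alpha/2$ with probability at least $\alpha/2$. For $y\in A_\cK$, \eqref{eq:A} gives
\[
{\rm E}[\hat\nu(y)^2]\le\nu_\cK(y)^2+\frac1M{\rm E}[U(y|X_1)^2]\le\Bigl(1+\frac{\Gamma'}M\Bigr)\nu_\cK(y)^2 .
\]
By Markov's inequality, the second bound in \eqref{eq:sample} below fails with probability at most $\alpha/4$. Hence we can assign to $\cK$ a sample in $(\cX^n)^M$ for which
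\begin{equation}
\hat\nu(A_\cK)\ge\frac\alpha2,\qquad
\sum_{y\in A_\cK}\frac{\hat\nu(y)^2}{\nu_\cK(y)}\le\frac4\alpha\Bigl(1+\frac{\Gamma'}M\Bigr). \label{eq:sample}
\end{equation}

\emph{Step 3: counting.} Suppose that $g$ members of ${\cal C}$ are assigned the same sample, and hence the same $\hat\nu$. Let $\cK$ and $\cK'$ be two of them. They are disjoint, and $A_{\cK'}\subset\bigcup_{i\in\cK'}\cD_i$. So \eqref{eq:h2} gives $\nu_\cK(A_{\cK'})\le K\lambda$. By the Cauchy--Schwarz inequality and \eqref{eq:sample},
\[
\hat\nu(A_\cK\cap A_{\cK'})^2\le K\lambda\cdot\frac4\alpha\Bigl(1+\frac{\Gamma'}M\Bigr)\le\frac{8K\lambda_0}\alpha=g^{-4}.
\]
The union of the $g$ sets $A_\cK$ then has $\hat\nu$-measure at least
\[
\frac{g\alpha}2-\binom g2g^{-2}>\frac32,
\]
which is impossible. Thus $|{\cal C}|<g|\cX|^{nM}$, and so $N\le3gK|\cX|^{nM}$. Since $\lambda\Gamma'/\lambda_0$ is a constant multiple of $\Gamma\lambda^{k+1}$, this proves \eqref{eq:oneshot}. \eop

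For $0\le\epsilon<1$, put $K_\epsilon\equiv\lceil K(1-\epsilon)\rceil$.

\begin{theorem}\label{thm:conv}
Let $R,E_2>0$ and $0\le\epsilon<1$.

(a) The pair $(R,E_2)$ is $\epsilon$-achievable if and only if
\begin{equation}
R+(K_\epsilon+1)E_2\le C. \label{eq:region}
\end{equation}

(b) If $(R,E_1,E_2)$ is achievable and $r>0$ satisfies $\Esp(r)<\min\{E_1,E_2\}$, then
\begin{equation}
R+(K+1)\bigl(E_2-\Esp(r)\bigr)\le r. \label{eq:outer}
\end{equation}
\end{theorem}

\pf We first prove sufficiency in (a). By closedness, assume that \eqref{eq:region} is strict. Theorem \ref{thm:direct} gives $K_\epsilon$-MOID codes with rate $R$, type II exponent $E_2$ and vanishing type I error. The sender uses such a code for a uniformly random $K_\epsilon$-subset of $\cK$. A given winner is left out with probability $1-K_\epsilon/K\le\epsilon$, and the type II bound is unchanged.

For the two converse statements we construct a kernel $U$. In (a), put $r=C$, $\xi=0$, and $V_P=W$ for every type $P$. In (b), put $\xi=\Esp(r)$ and let $V_P$ attain $\Esp(r,P)$. In both cases,
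\[
I(P,V_P)\le r,\qquad D(V_P\|W|P)\le\xi .
\]
For $x$ of type $P$, set $U(y|x)=V_P^n(y|x)$ if
\begin{equation}
V_P^n(y|x)\le2^{nr+n^{2/3}}(PV_P)^n(y)\quad\text{and}\quad V_P^n(y|x)\le2^{n\xi+n^{2/3}}W^n(y|x), \label{eq:trunc}
\end{equation}
and set $U(y|x)=0$ otherwise. Here $PV_P$ is the output distribution.

Under $V_P^n(\cdot|x)$, the logarithms of the two likelihood ratios in \eqref{eq:trunc} are sums of independent terms. Their means are $nI(P,V_P)$ and $nD(V_P\|W|P)$. Their variances are $O(n)$ uniformly in $P$, because $p\log^2p$ is bounded on $[0,1]$ and $V_P(\cdot|a)$ is supported on the support of $W(\cdot|a)$ whenever $P(a)>0$. Chebyshev's inequality gives
\begin{equation}
U(\cY^n|x)\ge1-O(n^{-1/3})\quad\text{uniformly in }x. \label{eq:mass}
\end{equation}
Let $Q$ be the uniform mixture of the distributions $(PV_P)^n$ over all types $P$. Then $U(y|x)\le\Gamma Q(y)$ with $\Gamma=(n+1)^{|\cX|}2^{nr+n^{2/3}}$.

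By \eqref{eq:trunc}, condition \eqref{eq:h2} holds with
\[
\lambda=\max\bigl\{2^{n\xi+n^{2/3}}\lambda_2^{(n)},\,K/N\bigr\}\le2^{-n(E_2-\xi)+o(n)},
\]
where we used that $N$ grows doubly exponentially. In particular, $\lambda\le\lambda_0$ for large $n$. It remains to check \eqref{eq:h1}. Let $Z(y)$ be the number of members of $\cK$ that accept $y$.

In (a), we have $U\le W^n$, so \eqref{eq:mass} gives
\[
K(1-\epsilon)-o(1)\le\sum_y\nu_\cK(y)Z(y)\le K_\epsilon-1+K\,\nu_\cK\{Z\ge K_\epsilon\}.
\]
Since $K_\epsilon-1<K(1-\epsilon)$, condition \eqref{eq:h1} holds for large $n$ with $k=K_\epsilon$ and a constant $\delta>0$.

In (b), we have $\nu_\cK\{Z<K\}\le K2^{n\xi+n^{2/3}}\lambda_1^{(n)}\to0$. With \eqref{eq:mass}, condition \eqref{eq:h1} holds for large $n$ with $k=K$ and $\delta=1/2$.

In either case, Lemma \ref{lem:conv} yields
\[
R\le\max\{0,\;r-(k+1)(E_2-\xi)\}.
\]
Since $R>0$, we obtain \eqref{eq:region} and \eqref{eq:outer}. \eop

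\begin{remark}
The region \eqref{eq:region} is $R+(K+1)E_2\le C$ for all $\epsilon<1/K$, and it grows at each of $\epsilon=1/K,\dots,(K-1)/K$. Thus the only way in which a constant type I error can help is, in effect, by leaving out some winners.
\end{remark}

\begin{remark}
If $\Esp(r)=\infty$ for all $r<C$, as for the noiseless channel, the whole three-dimensional region is determined. By Theorems \ref{thm:direct} and \ref{thm:conv} and closedness, a positive triplet is then achievable if and only if $R+(K+1)E_2\le C$.
\end{remark}

The next corollary concerns channels whose sphere-packing exponent is quadratic near capacity, such as a BSC with crossover probability in $(0,1/2)$. For them, the type I exponent of Theorem \ref{thm:direct} is optimal to leading order near the boundary.

\begin{corollary}\label{cor:E1}
Assume that $\Esp(C-\Delta)=(c_W+o(1))\Delta^2$ as $\Delta\downarrow0$, with $c_W>0$. Fix $0<E_2<C/(K+1)$, and let $R=C-(K+1)E_2-\Delta$. Then the supremum of the $E_1$ for which $(R,E_1,E_2)$ is achievable is $(c_W+o(1))\Delta^2$.
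\end{corollary}

\pf The lower bound is Theorem \ref{thm:direct} with $r=C-\Delta$. For the upper bound, fix $\sigma>0$ and put $r=C-(1+\sigma)\Delta$. For small $\Delta$, we have $\Esp(r)<E_2$ and
\[
R+(K+1)(E_2-\Esp(r))=C-\Delta-O(\Delta^2)>r .
\]
So Theorem \ref{thm:conv}(b) forces $E_1\le\Esp(r)=(c_W+o(1))(1+\sigma)^2\Delta^2$. Now let $\sigma\to0$. \eop

\section{MOID code with ranking}
\subsection{Definition of RMOID codes}
In ranked MOID (RMOID) coding \cite{yu}, the sender holds a tuple $\bK=(i_1,\dots,i_K)$ of distinct receivers. Receiver $i_k$ has rank $k$, and every other receiver has rank $K+1$. Each decoder outputs a number in $\{1,\dots,K+1\}$. An output above the true rank is a type I error, and an output below it is a type II error. The error probabilities $\tilde\lambda_1^{(n)}$ and $\tilde\lambda_2^{(n)}$ are the maxima over $\bK$ and over all receivers. Achievability and $\epsilon$-achievability are defined as in Section II-A.

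\subsection{Construction of RMOID codes}
\begin{code}\label{code:3}
Use the encoder of Coding Scheme \ref{code:1} or \ref{code:2} with the winners listed by rank. Decoder $i$ outputs the least $k$ for which test $(i,k)$ passes. It outputs $K+1$ if there is no such $k$.
\end{code}

\begin{theorem}\label{thm:rank}
Theorems \ref{thm:direct}, \ref{thm:poly} and \ref{thm:conv}(b) and Corollary \ref{cor:E1} also hold for RMOID codes. For $0\le\epsilon<1/K$, a positive pair $(R,E_2)$ is $\epsilon$-achievable by RMOID codes if and only if $R+(K+1)E_2\le C$.
\end{theorem}

\pf In Coding Scheme \ref{code:3}, a type I error at receiver $i_k$ requires test $(i_k,k)$ to fail. A type II error at receiver $i$ requires a test $(i,k)$ with $i\ne i_k$ to pass. The bounds \eqref{eq:T1} and \eqref{eq:T2} were proved for every ordered tuple and every such test. Hence the direct statements carry over.

Conversely, given an RMOID code, order each $K$-set in a fixed way, and let a receiver accept when its output is at most $K$. This gives a $K$-MOID code with $\lambda_j^{(n)}\le\tilde\lambda_j^{(n)}$ for $j=1,2$. So the converse statements of Theorem \ref{thm:conv} apply, and $K_\epsilon=K$ for $\epsilon<1/K$. \eop

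\section{Conclusion}
For fixed $K$, we have found the exact region of positive rates and type II exponents of MOID codes, on every DMC of positive capacity and at every type I error level $\epsilon<1$. This answers the converse question of \cite{yu} as far as $R$ and $E_2$ are concerned. With vanishing type I error, the region is $R+(K+1)E_2\le C$, with or without ranking, and its interior is attained by codes of complexity polynomial in $\log N$.

Two questions remain open. The first is the exact optimal $E_1$ in the interior of this region for a general DMC. The second is whether the exponent of Theorem \ref{thm:direct} can always be attained by a deterministic construction of polynomial complexity.

\end{document}
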